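# A Short Convergence Proof for the Penalized Fischer-Burmeister Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary, self-contained proof of the theorem of Chen, Chen and Kanzow on their damped Newton method for complementarity problems with a $C^1$ function $F$. The method is well defined, and its accumulation points are stationary for the merit function. An infinite run is bounded under their growth condition, which covers monotone problems with a strictly feasible point. An accumulation point at which $F'$ is a $P_0$-matrix is a solution. If an accumulation point is an R-regular solution, the iterates converge to it Q-superlinearly, and Q-quadratically when $F'$ is locally Lipschitzian. Two algebraic identities take the place of semismoothness theory and of the usual separate arguments for stationarity and nonsingularity. No calculus of generalized gradients is used.

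**Key Words:** Nonlinear complementarity problems, Newton's method, principal minors, global convergence, quadratic convergence.

## 1 Introduction

For a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the *nonlinear complementarity problem* NCP($F$) asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0 .$$

Fix $\lambda\in(0,1)$ and write $a_+=\max\{a,0\}$. Chen, Chen and Kanzow [1] added a penalty to the Fischer-Burmeister function [8] and obtained

$$\phi(a,b)=\lambda\left(a+b-\sqrt{a^2+b^2}\right)+(1-\lambda)a_+b_+ .$$

The associated equation operator and merit function are

$$\Phi(x)=\big(\phi(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi(x)=\tfrac12\|\Phi(x)\|^2 .$$

Their main result [1, Theorem 4.2] describes the global and local convergence of the Newton method of De Luca, Facchinei and Kanzow [4] applied to $\Phi(x)=0$.

The proof in [1] has several layers. It computes generalized gradients by Clarke's sum, product and chain rules [2], and obtains semismoothness from composition theorems [9]. It refers to [7] for the differentiability of $\Psi$, and to [4, 12] for the arguments on stationary points and on nonsingularity. It then combines the analysis of [4] with Qi's local theory [15].

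General frameworks for such methods were developed in [5, 6]. The shortest treatments of the final step that we know are those of Harder, Mehlitz and Wachsmuth [11, Theorem 2.9 and Corollary 2.10] and of Liao-McPherson and Kolmanovsky [14, Theorem 2]. The former assumes a remainder estimate and uniform invertibility of the Newton matrices. The latter concerns regularized convex quadratic programs and quotes the properties of $\phi$ from [1]. Thus the earlier layers are still needed.

It is these layers that we simplify. We write $\phi$ as a quadratic polynomial with two bounded parameters, and use two identities.

- The linearization error of $\phi$ relative to any of its zeros has the closed form (6). This gives both convergence rates.
- By (7), the principal minors of a Newton matrix are nonnegative combinations of those of $F'(x)$. This handles both the $P_0$ assumption and R-regularity directly from their definitions.

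Several ideas are borrowed. Freezing a smooth piece goes back to Kojima and Shindo [13], and the Fischer-Burmeister part of (6) expresses its well-known homogeneity; compare [10]. The expansion (7) is classical [3], and the common sign of the minors in Proposition 2.4 is the coherent orientation studied in [17]. Proposition 3.4 follows [1]. The line search argument is a uniform version of the standard one, and the unit step is treated as in [14]. Our contribution is the shorter route through these ideas, and every step is proved below.

Section 2 contains the two identities and the local estimates. Section 3 deals with the merit function. Section 4 states the algorithm and proves the theorem.

Norms are Euclidean, $e_i$ is the $i$th unit vector, and $V_i$ and $F_i'(x)$ are the $i$th rows of $V$ and $F'(x)$. We call $F$ an $LC^1$ function if $F'$ is locally Lipschitzian. A $P_0$-matrix has nonnegative principal minors, a $P$-matrix has positive ones, and the empty minor is $1$. The generalized gradient $\partial\Phi_i(x)$ is the convex hull of all limits of $\Phi_i'(y)$ as $y\to x$ through points of differentiability. It is nonempty because the locally Lipschitzian function $\Phi_i$ is differentiable almost everywhere (Rademacher's theorem). The C-subdifferential $\partial_C\Phi(x)$ consists of the matrices with $V_i\in\partial\Phi_i(x)$ for all $i$.

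## 2 Properties of $\phi$ and $\Phi$

We describe the Newton matrices and then estimate their linearization error and their inverses. We begin with the zeros and the growth of $\phi$.

**Lemma 2.1** *We have $\phi(a,b)=0$ if and only if $a\ge0$, $b\ge0$ and $ab=0$. Moreover,*

$$|\phi(a,b)|\ge\max\{-\lambda a,\,-\lambda b,\,(1-\lambda)a_+b_+\}.$$

**Proof.** If $\min\{a,b\}<0$, then $a_+b_+=0$, and $\sqrt{a^2+b^2}\ge\max\{a,b\}$ gives $\phi(a,b)\le\lambda\min\{a,b\}<0$. Otherwise both summands of $\phi$ are nonnegative, and each vanishes exactly when $ab=0$. □

Hence the zeros of $\Phi$ are the solutions of NCP($F$).

Call $(u,s)\in\mathbb R^2\times[0,1]$ *admissible* for $z=(a,b)$ if

$$\|u\|\le1,\qquad u^Tz=\|z\|,\qquad s\min\{a,b\}=(\min\{a,b\})_+ . \tag{1}$$

Thus $u=z/\|z\|$ unless $z=0$. Also $s=1$ if $\min\{a,b\}>0$, and $s=0$ if $\min\{a,b\}<0$. For every admissible pair,

$$\phi(z)=\lambda(a+b-u^Tz)+(1-\lambda)s\,ab . \tag{2}$$

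With $u$ and $s$ held fixed, the partial derivatives of this polynomial are

$$v=\lambda(1-u_1)+(1-\lambda)sb,\qquad w=\lambda(1-u_2)+(1-\lambda)sa . \tag{3}$$

They satisfy

$$v,w\ge0,\qquad v+w\ge\lambda/2,\qquad v>0\ \text{ if }\ \phi(z)\ne0 . \tag{4}$$

The first two claims hold because $sa,sb\ge0$, $u_1,u_2\le 1$ and $u_1+u_2\le\sqrt2$. If $v=0$, then $u=(1,0)$, so $a=\|z\|$, $b=0$ and $\phi(z)=0$.

Put $z_i(x)=(x_i,F_i(x))$. Let $\mathcal V(x)$ be the set of matrices with rows

$$V_i=v_ie_i^T+w_iF_i'(x), \tag{5}$$

where $(v_i,w_i)$ is given by (3) for some pair admissible for $z_i(x)$. The numbers $v_i,w_i$, and hence these matrices, are bounded when $x$ is bounded. The next lemma is the inclusion of [1, Proposition 2.3], derived here from the definition.

**Lemma 2.2** *For every $x$, we have $\partial_C\Phi(x)\subseteq\mathcal V(x)$.*

**Proof.** Write $\Phi_i(y)=\lambda(y_i+F_i(y)-g(y))+(1-\lambda)h(y)$, where $g(y)=\|z_i(y)\|$ and $h(y)=(y_i)_+F_i(y)_+$. Suppose that $\Phi_i$ is differentiable at $x$. If $z_i(x)\neq0$, then $g$ is differentiable at $x$. If $z_i(x)=0$, then $h$ is, since $0\le h(y)\le g(y)^2=O(\|y-x\|^2)$. In either case it follows that both are.

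A nonnegative function has zero derivative wherever it vanishes and is differentiable. So $\Phi_i'(x)$ has the form (5): take $u=z_i(x)/g(x)$ if $g(x)>0$ and $u=0$ otherwise, and take $s=1$ if $h(x)>0$ and $s=0$ otherwise.

The form (5) passes to limits, because the conditions (1) are closed in $(z,u,s)$ and $(u,s)$ lies in a compact set. It passes to convex combinations, because for fixed $x$ the admissible pairs form a convex set on which (5) is affine. □

From now on we work only with $\mathcal V(x)$. All estimates as $x\to x^*$ are uniform in the admissible pairs, and hence in $V\in\mathcal V(x)$.

**Proposition 2.3** *Let $x^*$ solve NCP($F$). For $x\to x^*$ and $V\in\mathcal V(x)$,*

$$\Phi(x)-V(x-x^*)=o(\|x-x^*\|).$$

*If $F$ is $LC^1$, the left-hand side is $O(\|x-x^*\|^2)$.*

**Proof.** Let $z=(a,b)=z_i(x)$ and $z^*=(a^*,b^*)=z_i(x^*)$. Since $a^*b^*=0$ and $a^*+b^*=\|z^*\|$, formulas (2) and (3) give

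$$\phi(z)-v_i(a-a^*)-w_i(b-b^*)=\lambda\big(\|z^*\|-u^Tz^*\big)-(1-\lambda)s(a-a^*)(b-b^*). \tag{6}$$

The first term on the right vanishes if $z^*=0$. Otherwise, for $z$ near $z^*$, it equals

$$\frac\lambda2\,\|z^*\|\,\left\|\frac z{\|z\|}-\frac{z^*}{\|z^*\|}\right\|^2 .$$

So the right side of (6) is $O(\|z-z^*\|^2)=O(\|x-x^*\|^2)$. The left side differs from $\Phi_i(x)-V_i(x-x^*)$ by

$$w_i\big(F_i(x)-F_i(x^*)-F_i'(x)(x-x^*)\big).$$

By the mean value theorem, this is $o(\|x-x^*\|)$, and it is $O(\|x-x^*\|^2)$ if $F$ is $LC^1$. □

The second identity comes from the linearity of a determinant in each of the rows (5). For $J\subseteq\{1,\dots,n\}$,

$$\det V_{JJ}=\sum_{I\subseteq J}\omega_I\det F'(x)_{II},\qquad \omega_I=\prod_{i\in I}w_i\prod_{i\in J\setminus I}v_i\ \ge0 . \tag{7}$$

At a solution $x^*$, put $M=F'(x^*)$ and

$$\alpha=\{i\mid x_i^*>0\},\qquad\beta=\{i\mid x_i^*=F_i(x^*)=0\},\qquad\gamma=\{i\mid F_i(x^*)>0\}.$$

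The solution is *R-regular* [16] if $M_{\alpha\alpha}$ is nonsingular and $S=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$ is a $P$-matrix.

**Proposition 2.4** *For $x$ near an R-regular solution $x^*$, the matrices $V\in\mathcal V(x)$ are nonsingular and have uniformly bounded inverses.*

**Proof.** Let $\mathcal I=\{I\mid\alpha\subseteq I\subseteq\alpha\cup\beta\}$. For $I\in\mathcal I$, Schur's formula gives

$$\det M_{II}=\det M_{\alpha\alpha}\,\det S_{I\setminus\alpha,\,I\setminus\alpha}.$$

These minors are therefore nonzero and have a common sign. Let $m>0$ be their least absolute value.

Take $J=\{1,\dots,n\}$ in (7) and let $x\to x^*$. For $i\in\alpha$ we have $u\to(1,0)$ and $b\to0$ in (3), so $v_i\to0$. Symmetrically, $w_i\to0$ for $i\in\gamma$. Hence $\omega_I\to0$ for every $I\notin\mathcal I$. The sum of all the weights is $\prod_i(v_i+w_i)$, so (7) and (4) yield

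$$|\det V|\ \ge\ m\sum_{I\in\mathcal I}\omega_I-o(1)\ =\ m\prod_{i=1}^n(v_i+w_i)-o(1)\ \ge\ m(\lambda/2)^n-o(1).$$

Since $V$ is bounded, Cramer's rule bounds $V^{-1}$. □

## 3 Properties of $\Psi$

We now compute the gradient of $\Psi$ and examine its stationary points and level sets.

**Proposition 3.1** *The function $\Psi$ is $C^1$, and $\nabla\Psi(x)=V^T\Phi(x)$ for every $V\in\mathcal V(x)$.*

**Proof.** If $\Phi_i(x)\ne0$, then $\min\{x_i,F_i(x)\}\ne0$. In this case $\Phi_i$ is $C^1$ near $x$, the admissible pair is unique, and $\Phi_i'(x)=V_i$. If $\Phi_i(x)=0$, then $\Phi_i(y)^2=O(\|y-x\|^2)$. In both cases $\frac12\Phi_i^2$ has derivative $\Phi_i(x)V_i$ at $x$. This derivative is also continuous at the zeros of $\Phi_i$, since $V_i$ is locally bounded. Now sum over $i$. □

**Proposition 3.2** *If $\nabla\Psi(x)=0$ and $F'(x)$ is a $P_0$-matrix, then $x$ solves NCP($F$).*

**Proof.** Suppose that $J=\{i\mid\Phi_i(x)\ne0\}$ is nonempty, and let $V\in\mathcal V(x)$. All terms in (7) are nonnegative, and the term with $I=\emptyset$ is positive by (4). Thus $V_{JJ}$ is nonsingular, and $\nabla\Psi(x)_J=(V_{JJ})^T\Phi(x)_J\ne0$, a contradiction. □

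The following growth assumption is [1, Condition 3.8].

**Condition 3.3** *Whenever $\|x^k\|\to\infty$ and all components of $x^k$ and $F(x^k)$ are bounded below, we have $\max_i\,(x_i^k)_+F_i(x^k)_+\to\infty$.*

**Proposition 3.4**

1. *Under Condition 3.3, every level set $\{x\mid\Psi(x)\le c\}$ is bounded.*
2. *Condition 3.3 holds if $F$ is monotone and there is a point $\hat x>0$ with $F(\hat x)>0$.*

**Proof.** Result 1: On a level set, Lemma 2.1 bounds $x_i$ and $F_i(x)$ from below and $(x_i)_+F_i(x)_+$ from above. So the set contains no sequence with $\|x^k\|\to\infty$.

Result 2: Monotonicity means that $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y$. Hence

$$(x^k)^TF(x^k)\ge(x^k)^TF(\hat x)+\hat x^TF(x^k)-\hat x^TF(\hat x).$$

For a sequence as in Condition 3.3, the right side tends to $\infty$. If $-c\le0$ bounds all components from below, the left side is at most $nc^2+n\max_i\,(x_i^k)_+F_i(x^k)_+$. □

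## 4 Newton Method and Convergence Results

We recall the method of [1], writing $\tau$ for its backtracking factor.

**Algorithm 4.1**

(S.0) Fix $\tau\in(0,1)$, $\sigma\in(0,\frac12)$, $p>2$, $\rho>0$, $\epsilon\ge0$ and $x^0\in\mathbb R^n$. Put $k=0$.

(S.1) Stop if $\|\nabla\Psi(x^k)\|\le\epsilon$.

(S.2) Pick $V^k\in\partial_C\Phi(x^k)$ and a solution $d^k$ of $V^kd=-\Phi(x^k)$. If there is none, or if $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^p$, take $d^k=-\nabla\Psi(x^k)$ instead.

(S.3) Let $t_k$ be the largest $t\in\{1,\tau,\tau^2,\dots\}$ with

$$\Psi(x^k+td^k)\le\Psi(x^k)+\sigma t\,\nabla\Psi(x^k)^Td^k .$$

Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

As usual, the statements about accumulation points refer to runs that do not stop.

**Theorem 4.2** (Chen, Chen and Kanzow) *Let $F$ be continuously differentiable.*

1. *Algorithm 4.1 is well defined.*
2. *Every accumulation point of $\{x^k\}$ is stationary for $\Psi$. Under Condition 3.3, the sequence is bounded and so has an accumulation point.*
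3. *An accumulation point $x^*$ at which $F'(x^*)$ is a $P_0$-matrix solves NCP($F$).*
4. *If an accumulation point $x^*$ is an R-regular solution, then $x^k\to x^*$ Q-superlinearly. The convergence is Q-quadratic if $F$ is $LC^1$.*

**Proof.** By Lemma 2.2, $V^k\in\mathcal V(x^k)$. By Proposition 3.1, if $V\in\mathcal V(x)$ and $Vd=-\Phi(x)$, then

$$\nabla\Psi(x)^Td=-\|\Phi(x)\|^2 . \tag{8}$$

Results 1 and 2: Let $\nabla\Psi(\bar x)\ne0$, so that also $\Phi(\bar x)\ne0$. Any direction $d$ that (S.2) can produce at a point $x$ either equals $-\nabla\Psi(x)$, or satisfies both (8) and $\rho\|d\|^{p-1}\le\|\nabla\Psi(x)\|$. Hence there are $\delta,C,r>0$ such that all these directions satisfy

$$\nabla\Psi(x)^Td\le-\delta\quad\text{and}\quad\|d\|\le C\qquad\text{when }\|x-\bar x\|\le r .$$

Decrease $r$ until any two values of $\nabla\Psi$ on the closed ball of radius $2r$ about $\bar x$ differ by at most $(1-\sigma)\delta/C$. Fix $t\in\{1,\tau,\tau^2,\dots\}$ with $t\le r/C$. For $\|x-\bar x\|\le r$, the mean value theorem gives

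$$\Psi(x+td)-\Psi(x)\le t\,\nabla\Psi(x)^Td+t(1-\sigma)\delta\le\sigma t\,\nabla\Psi(x)^Td .$$

So at any iterate within distance $r$ of $\bar x$, the line search ends with $t_k\ge t$ and lowers $\Psi$ by at least $\sigma t\delta$.

Taking $\bar x=x^k$ proves Result 1. Since $\Psi(x^k)$ is nonnegative and decreasing, only finitely many iterates lie within distance $r$ of $\bar x$. Thus a nonstationary point is not an accumulation point. The iterates remain in a level set, so Proposition 3.4 completes Result 2.

Result 3: Combine Result 2 with Proposition 3.2.

Result 4: Let $x\to x^*$ with $x\ne x^*$, and let $V\in\mathcal V(x)$. By Propositions 2.3 and 2.4, the direction $d=-V^{-1}\Phi(x)$ exists, $\|d\|=O(\|\Phi(x)\|)$, and

$$x+d-x^*=-V^{-1}\big(\Phi(x)-V(x-x^*)\big)=o(\|x-x^*\|). \tag{9}$$

In particular, $\|x-x^*\|\le2\|d\|$ near $x^*$. Since $\Phi$ is locally Lipschitzian, it follows that

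$$\|\Phi(x+d)\|=O(\|x+d-x^*\|)=o(\|\Phi(x)\|).$$

As $p>2$ and $\sigma<\frac12$, there is therefore a ball about $x^*$ on which

$$\rho\|d\|^p\le\|\Phi(x)\|^2,\qquad\Psi(x+d)\le(1-2\sigma)\Psi(x),\qquad\|x+d-x^*\|\le\tfrac12\|x-x^*\| .$$

By (8), the first inequality says that (S.2) keeps the Newton direction, and the second says that (S.3) accepts $t=1$. The third keeps the next iterate in the ball. Some iterate enters the ball, so all later steps are full Newton steps and $x^k\to x^*$. Now (9) gives the Q-superlinear rate. If $F$ is $LC^1$, Proposition 2.3 improves the bound in (9) to $O(\|x-x^*\|^2)$. □

## 5 Final Remarks

All four parts of [1, Theorem 4.2] have been proved for every permitted choice of the parameters and of the matrices $V^k$. Strict complementarity is not assumed, and Result 4 does not use the $P_0$ assumption of Result 3. Proposition 3.4 also gives the bounded level sets for monotone, strictly feasible problems that motivated the penalty term. The error bound and central path results of [1] are not needed for the theorem, and we have not treated them.

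Generalized gradients enter only through Lemma 2.2. The theorem therefore holds if (S.2) picks any matrix in $\mathcal V(x^k)$, in the spirit of the Newton approximation schemes of [6, 15]. For example, one may take $u=0$ or $s=0$ whenever (1) leaves that parameter undetermined. For this variant, Lemma 2.2 and Rademacher's theorem can be omitted as well.
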